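# The Approximation Threshold of Federated Gradient Alignment with Smooth, Strongly Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedIIR (Guo et al., 2023) seeks invariant predictors by minimizing the average risk plus γ/2 times the inter-client variance of the classifier gradient. We determine how well this objective can be approximated in the worst case when every client's risk is μ-strongly convex and L-smooth. The objective is measured above the minimum risk, and a small additive error is allowed. Empirical risk minimization (ERM), which ignores the penalty, already has approximation ratio $1+\gamma(\sqrt L-\sqrt\mu)^2$. With $k$ classifier parameters and $2k$ clients, the best efficiently attainable ratio is

$$1+\gamma(\sqrt L-\sqrt\mu)^2-\Theta(1/k).$$

For a model with $d$ parameters, and all other quantities fixed, an improvement of order $1/k$ over ERM costs $O(d)$ bits. A larger multiple of $1/k$ requires $2^{\Omega(d)}$ bits, whatever the protocol. The same threshold governs derivative queries, NP-hardness, and the number of clients that must be sampled from a population. The unconditional lower bounds hold under the assumptions of the FedIIR convergence analysis, on instances that have an exactly invariant predictor.

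## 1. Introduction

A federated model has to serve clients that took no part in training. One approach is to learn a representation on which a single classifier is optimal for every client, called an **invariant predictor** (Arjovsky et al., 2019). Guo et al. (2023) pursue this goal through **gradient alignment**. Their method, FedIIR, penalizes differences between the clients' classifier gradients, so its messages are no larger than the model.

**Question.** Short messages give limited communication only if few of them are needed. *With limited communication, how much better than ERM can a method do on the alignment objective itself?*

**A Convergence Perspective.** Existing guarantees leave this open. The convergence theorems of Guo et al. (2023) concern the unpenalized risk. Dandi et al. (2022) prove descent on a penalized objective, but descent does not control the distance to its minimum. The penalty can be nonconvex even when every risk is convex.

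**An Approximation Perspective.** We compare all algorithms by their worst-case approximation ratio. We take smooth, strongly convex clients, for which ERM is easy, so any difficulty comes from alignment. As the classifier dimension and the number of clients grow, the problem becomes *approximation resistant*: no efficient method has a better ratio than the one that ignores the penalty.

For clients with curvature between $\mu$ and $L$, our contributions are as follows.

1. We show that ERM has ratio $1+\gamma(\sqrt L-\sqrt\mu)^2$. Comparing ERM with three nearby models improves this by order $1/k$, where $k$ is the classifier dimension.
2. We show that order $1/k$ is the limit. Going further takes exponentially many bits or queries with $2k$ clients, and is NP-hard. For a client population, it takes a number of participants linear in the model dimension.
3. For large $k$, we construct instances that have an invariant predictor, yet on which removing even 1% of the gradient variance at the ERM solution takes exponential communication.

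## 2. Preliminaries

**Notation.** The parameter is $\theta=(\phi,\omega)\in\mathbb R^{d-k}\times\mathbb R^k$, with representation block $\phi$ and classifier block $\omega$. Client $c$ has risk $R_c$, and $\mathbb E$ averages over a finitely supported client distribution. Let $R=\mathbb ER_c$, with minimizer $\theta^*$ and minimum $R^*$. We call $\theta^*$ the ERM solution. Norms are Euclidean or operator norms.

**Assumption A (Curvature).** Every $R_c$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, where $0<\mu<L$.

**Assumption B (Scale).** We have $\|\theta^*\|\le1$ and $\|\nabla R_c(\theta)-\nabla R(\theta)\|\le7$ for all $c,\theta$.

Assumption B fixes the scale of additive errors. Throughout,

$$\Lambda=L-\mu,\qquad S=(\sqrt L-\sqrt\mu)^2 .$$

**Gradient Alignment.** For $\gamma>0$, define

$$V(\theta)=\mathbb E\|\nabla_\omega R_c(\theta)-\nabla_\omega R(\theta)\|^2,\qquad F(\theta)=R(\theta)-R^*+\frac\gamma2V(\theta).$$

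This is the FedIIR objective minus $R^*$. The subtraction makes ratios insensitive to constants added to the loss. Write $F^*=\min F$. An **$(\alpha,\delta)$-solution** is a point with $F(\theta)\le\alpha F^*+\delta$. A point is an invariant predictor if $\nabla_\omega R_c(\theta)=0$ for every $c$.

**Resources.** We consider three models. In each, algorithms may be randomized and must succeed with probability $2/3$.

- *Communication.* There are $m$ equally weighted clients, each knowing its own risk. We count all bits exchanged with the server. Rounds, message contents and local computation are unrestricted.
- *Queries.* There are $m$ equally weighted clients. A query $(c,\theta)$ returns the value and all existing derivatives of $R_c$ at $\theta$.
- *Participation.* The learner sees the entire risks of $n$ independently sampled clients. The objective is evaluated on the whole population, including non-participating clients.

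Resource bounds describe growth in $d$. Their constants may depend on $\mu,L,\gamma,k,m,\alpha,\delta$.

## 3. Approximation with Limited Communication

This section bounds the ratio of ERM and then improves it slightly.

### 3.1. The Ratio of ERM

**Theorem 1.** *Under Assumption A,*

$$F(\theta^*)\le\alpha_{\rm ERM}F^*,\qquad\text{where }\alpha_{\rm ERM}=1+\gamma S .$$

The reason is that moving the clients' gradients relative to one another costs risk, at a rate set by $S$. The proof, in Appendix B, also describes the instances on which the bound is nearly tight.

### 3.2. Improving on ERM

On a nearly tight instance, a small classifier step either improves the objective or reveals a direction that does. Algorithm 1 tries both possibilities. Its constant $\rho>0$ depends only on $\mu,L,\gamma$.

**Algorithm 1: Four candidates**

1. Compute $\theta_0=\theta^*$ and $h=\rho\sqrt{V(\theta^*)/k}$.
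2. Choose $w\in\{0\}\times\{\pm k^{-1/2}\}^k$ maximizing $\mathbb E|\langle\nabla R_c(\theta^*),w\rangle|$.
3. Let $s_c\in\{\pm1\}$ be the sign of $-\langle\nabla R_c(\theta^*),w\rangle$.
4. Set $\theta_1=\theta^*+hw$, $\theta_2=\theta^*-hw$, and
$$\theta_3=\theta^*+\Lambda^{-1}\mathbb E\big[s_c(\nabla R_c(\theta_1)-\nabla R_c(\theta^*)-\mu hw)\big].$$
5. Return the candidate with the smallest objective.

**Theorem 2.** *There is $C_0=C_0(\mu,L,\gamma)>0$ with the following property. Under Assumptions A and B, for every $k$, $m$ and $\delta>0$, an $(\alpha_{\rm ERM}-C_0/k,\delta)$-solution can be found with $O(d)$ bits, with $O(1)$ first-order queries, or from $O(1)$ participating clients.*

The proof is in Appendix C. For fixed $k$, the method runs in polynomial time whenever risks and gradients can be evaluated in polynomial time.

## 4. Lower Bound Analysis

This section shows that the gain in Theorem 2 has the largest possible order. Define

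$$\alpha_k=\frac{1+\gamma S}{1+2\gamma\Lambda^2/(\mu k)} .$$

Then $\alpha_k\ge\alpha_{\rm ERM}-C_1/k$ for a constant $C_1(\mu,L,\gamma)$. Also, $\alpha_k>1$ exactly when $k>2(\sqrt{L/\mu}+1)^2$.

### 4.1. Communication, Queries and Participation

**Theorem 3.** *Let $1\le\alpha<\alpha_k$, and let $m$ be a multiple of $2k$. There are $\delta>0$ and $M$, independent of $d$, such that finding an $(\alpha,\delta)$-solution under Assumptions A and B requires*

*(a) $2^{\Omega(d)}$ bits in the communication model;*

*(b) $2^{\Omega(d)}$ queries in the query model;*

*(c) $\Omega(d)$ clients in the participation model.*

*This holds even if every $R_c$ is $C^\infty$ and both $\nabla^2R_c$ and $\nabla^2R_c\nabla R_c$ are $M$-Lipschitz. Conversely, for every $\delta>0$, a $(1,\delta)$-solution can be found with $2^{O(d)}$ bits, $2^{O(d)}$ queries, or $O(d)$ clients.*

The proof is in Appendix D. The Lipschitz condition on $\nabla^2R_c\nabla R_c$ is the Moral-smoothness assumed by Guo et al. (2023). The instances also satisfy their heterogeneity and PL assumptions, and have no sampling noise. Those authors use one constant for both kinds of smoothness. To match this, multiply the risks by a small $s$ and divide $\gamma$ by $s$. The ratios are unchanged, and $s^2M\le sL$.

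The obstacle remains if the learner may sacrifice any amount of risk.

**Corollary 4.** *For every $0<\mu<L$ and $\varepsilon_0\in(0,1)$ there is $k$ such that, with $m=2k$, the lower bounds (a)–(c) hold for finding any $\theta$ with*

$$V(\theta)\le(1-\varepsilon_0)V(\theta^*).$$

*They hold even if success is required only on instances that have an invariant predictor of excess risk at most $(1+\varepsilon_0)V(\theta^*)/(2S)$.*

By identity (3) below, no invariant predictor has excess risk less than $V(\theta^*)/(2S)$. The hidden predictor is therefore almost as accurate as any invariant predictor could be.

### 4.2. Computation

The same ratio is a barrier when one machine holds a short description of every risk.

**Theorem 5.** *Fix rational $\mu,L,\gamma$, an integer $k$, and $1\le\alpha<\alpha_k$. For some $\delta>0$, finding an $(\alpha,\delta)$-solution is NP-hard for $2k$ clients satisfying Assumptions A and B. The risks are specified by convex quadratic programs, and their values and gradients are computable in polynomial time.*

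The proof is in Appendix E. These risks have Lipschitz gradients, but need not be twice differentiable.

**Other penalties.** Theorem 1 and the lower bounds of Theorems 3 and 5 also hold for two variants of $V$:

- the variance of the full gradient, used by IGA (Koyama & Yamaguchi, 2020) and in the FedIIR convergence analysis;
- the uncentered penalty $\mathbb E\|\nabla_\omega R_c\|^2$.

Both dominate $V$ and equal it at the good points of our constructions, so the lower bounds carry over. For Theorem 1, the first variant is the case $k=d$, and the second equals $V$ at $\theta^*$.

## 5. Conclusion

For smooth, strongly convex clients, the efficiently attainable ratio for gradient alignment is $1+\gamma(\sqrt L-\sqrt\mu)^2-\Theta(1/k)$. A substantially better guarantee for FedIIR, or for any replacement, needs further assumptions.

These are worst-case results for general risk functions, and the constants in the exponents are small. They do not rule out gains on particular data or architectures. For quadratic risks, for instance, $F$ is convex. The coefficient of $1/k$, and the threshold for logistic regression, remain open.

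## A. Related Work

**Limits of Invariant Learning.** Rosenfeld et al. (2021) and Kamath et al. (2021) show that minimizers of invariance objectives can generalize poorly. We study the cost of approaching such a minimizer. The closest hardness result is that of Gu et al. (2025). They prove that deciding whether two linear environments have a nontrivial invariant feature subset is NP-hard, and deduce limits on efficient estimation. Their statistical model is more specific than ours. Our results locate an approximation threshold, involve no subset selection, and are unconditional for three resources.

**Communication in Optimization.** Alistarh & Korhonen (2020) give nearly matching bit bounds for well-conditioned strongly convex sums, and stronger lower bounds for nonconvex ones. Our clients all belong to the easy class. The exponential cost comes from the penalty.

**Techniques.** The term approximation resistance comes from the line of work following Håstad (2001). The usual bound on gradient differences by excess risk (Johnson & Zhang, 2013) gives Theorem 1 with $L$ in place of $S$. The constant $S$ appears in the scalar inequality of Shisha & Mond (1967).

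Our construction uses several known tools:

- hidden directions (Nemirovski & Yudin, 1983);
- random subsets of nearly orthogonal vectors (Feldman, 2016);
- smoothed maxima (Guzmán & Nemirovski, 2015; Agarwal & Hazan, 2018);
- a soft projection (Carmon et al., 2020).

Hardness of approximate quadratic and norm maximization over polytopes goes back to Bellare & Rogaway (1995) and Brieden (2002). What we add is a coupling of one hidden representation direction to a different classifier direction at each client, with a slope that attains $S$.

## B. The Ratio of ERM

A convex $\Lambda$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)

$$g(y)\ge g(z)+\langle\nabla g(z),y-z\rangle+\frac{\|\nabla g(y)-\nabla g(z)\|^2}{2\Lambda}.\tag{1}$$

Translate so that $\theta^*=0$, and define

$$g_c(\theta)=R_c(\theta)-R_c(0)-\langle\nabla R_c(0),\theta\rangle-\tfrac\mu2\|\theta\|^2,\qquad e_c=-(0,\nabla_\omega R_c(0)).$$

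Each $g_c$ is convex and $\Lambda$-smooth, with $0\le g_c(\theta)\le\Lambda\|\theta\|^2/2$. Also $\mathbb Ee_c=0$ and $\mathbb E\|e_c\|^2=V(0)$. Put

$$\beta=\sqrt{\mu S},\qquad x=\frac{\gamma S}{1+\gamma S},$$

and note that $S+2\beta=\Lambda$.

For a given $\theta$, write $p_c=\nabla g_c(\theta)$ and $\bar p=\mathbb Ep_c$. By (1), both of the following are nonnegative:

$$a_c=g_c(\theta)-\frac{\|p_c\|^2}{2\Lambda},\qquad b_c=\langle p_c,\theta\rangle-g_c(\theta)-\frac{\|p_c\|^2}{2\Lambda}.$$

Theorem 1 follows at once from the next lemma.

**Lemma 6.** *For every $\theta$,*

$$F(\theta)\ge\frac{F(0)}{\alpha_{\rm ERM}}+\frac1{2S}\mathbb E\|p_c-xe_c-\beta\theta\|^2+\frac\beta S\mathbb E(a_c+b_c).\tag{2}$$

*Proof.* Let $P=\mathbb E\|p_c\|^2$. The definitions give

$$2(R(\theta)-R^*)=\mu\|\theta\|^2+P/\Lambda+2\mathbb Ea_c,\qquad\langle\bar p,\theta\rangle=P/\Lambda+\mathbb E(a_c+b_c).$$

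Expanding $\|\bar p-\beta\theta\|^2$ and using $S+2\beta=\Lambda$ yields

$$2S(R(\theta)-R^*)=\mathbb E\|p_c-\bar p\|^2+\|\bar p-\beta\theta\|^2+2\beta\mathbb E(a_c+b_c)+2S\,\mathbb Ea_c.\tag{3}$$

Let $\Pi$ project onto the classifier block, and put $z_c=p_c-\bar p$. Then $V(\theta)=\mathbb E\|\Pi z_c-e_c\|^2$. Completing the square gives

$$\frac{\|z_c\|^2}{2S}+\frac\gamma2\|\Pi z_c-e_c\|^2=\frac{\gamma\|e_c\|^2}{2(1+\gamma S)}+\frac{\|z_c-xe_c\|^2}{2S}+\frac\gamma2\|\Pi z_c-xe_c\|^2 .$$

Combine this with (3), dropping the last term of each. Since $\mathbb E(z_c-xe_c)=0$,

$$\mathbb E\|z_c-xe_c\|^2+\|\bar p-\beta\theta\|^2=\mathbb E\|p_c-xe_c-\beta\theta\|^2,$$

which proves (2). ∎

## C. Analysis of Algorithm 1

We keep the notation of Appendix B and set $\nu=\sqrt{V(\theta^*)}$. Call a unit classifier direction $w$, together with signs $s_c$, a *probe* if

$$\mathbb E[s_c\langle e_c,w\rangle]\ge\frac{\mathbb E\|e_c\|-\rho\nu}{\sqrt{2k}}.\tag{4}$$

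Khintchine's inequality (Szarek, 1976) states that the average of $|\langle e,w\rangle|$ over $w\in\{\pm k^{-1/2}\}^k$ is at least $\|e\|/\sqrt{2k}$. So Algorithm 1 chooses a probe, with slack at least $\rho\nu/\sqrt{2k}$ in (4).

**Lemma 7.** *For sufficiently small $\rho=\rho(\mu,L,\gamma)$, the candidates built from any probe satisfy*

$$\min_iF(\theta_i)\le\Big(\alpha_{\rm ERM}-\frac{2\rho^2}{\gamma k}\Big)F^*.$$

*Proof.* The case $\nu=0$ is trivial. Replacing $R_c(\theta)$ by $R_c(\nu\theta)/\nu^2$, we may assume $\nu=1$. Then $h=\rho/\sqrt k$ and $F^*\le F(0)=\gamma/2$. It suffices to prove

$$\min_iF(\theta_i)\le\alpha_{\rm ERM}F^*-h^2.\tag{5}$$

In this proof, implicit constants depend only on $\mu,L,\gamma$.

If $F^*\ge F(0)/\alpha_{\rm ERM}+h^2$, then $\theta_0$ satisfies (5). Otherwise, let $\theta^\circ$ minimize $F$, and evaluate $p_c,a_c,b_c$ there. Lemma 6 and strong convexity give

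$$\mathbb E\|p_c-xe_c-\beta\theta^\circ\|^2=O(h^2),\qquad\mathbb E(a_c+b_c)=O(h^2),\qquad\|\theta^\circ\|^2\le\gamma/\mu.\tag{6}$$

**The gain from a small step.** For $\|\theta\|\le h$, put

$$q_c=\nabla g_c(\theta),\quad X_c=\langle q_c,\theta^\circ\rangle,\quad Y_c=\langle p_c,\theta\rangle,\quad\Gamma(\theta)=\mathbb E\langle e_c,q_c\rangle .$$

Since $\|q_c\|\le\Lambda h$, expanding $V$ shows that

$$F(\theta)\le F(0)-\gamma\Gamma(\theta)+O(h^2).\tag{7}$$

Apply (1) to $\theta$ and $\theta^\circ$ in both orders. This gives

$$\langle p_c,q_c\rangle/\Lambda\ge X_c-a_c-\Lambda h^2,\qquad\langle p_c,q_c\rangle/\Lambda\ge Y_c-b_c-\Lambda h^2 .$$

By (6) and Cauchy–Schwarz,

$$x\Gamma(\theta)\ge\mathbb E\langle p_c-\beta\theta^\circ,q_c\rangle-O(h^2)\ge\mathbb E[\Lambda\max(X_c,Y_c)-\beta X_c]-O(h^2).$$

Because $\Lambda\ge2\beta$, the bracket is at least $(\Lambda-\beta)Y_c+\beta|X_c-Y_c|$. Also, (6) gives $\mathbb EY_c=\beta\langle\theta^\circ,\theta\rangle+O(h^2)$. Therefore

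$$x\Gamma(\theta)\ge\beta(\Lambda-\beta)\langle\theta^\circ,\theta\rangle+\beta\mathbb E|X_c-Y_c|-O(h^2).\tag{8}$$

**Comparing the candidates.** All candidates have norm at most $h$. Let

$$T=h^2+\max\{0,\Gamma(\theta_1),\Gamma(\theta_2),\Gamma(\theta_3)\}.$$

From now on, $q_c,X_c,Y_c$ refer to $\theta_1$. Applying (8) at $\theta_1$ and $\theta_2=-\theta_1$ gives $|\langle\theta^\circ,\theta_1\rangle|=O(T)$. Applying it again at $\theta_1$ gives $\mathbb E|X_c-Y_c|=O(T)$.

Since $\theta_3=\mathbb E[s_cq_c]/\Lambda$, applying (8) at $\theta_3$ gives

$$\mathbb E[s_cX_c]=\Lambda\langle\theta^\circ,\theta_3\rangle\le O(T).$$

Hence $\mathbb E[s_cY_c]\le O(T)$. Using (6) to replace $p_c$ by $xe_c+\beta\theta^\circ$, we obtain

$$h\,\mathbb E[s_c\langle e_c,w\rangle]\le O(T).\tag{9}$$

Next, (6) implies

$$x=\mathbb E\langle e_c,p_c\rangle+O(h)\le\Lambda\sqrt{\gamma/\mu}\;\mathbb E\|e_c\|+O(h).$$

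For small $\rho$, the numerator in (4) is therefore bounded below by a positive constant. So (9) gives $T\ge C_2h/\sqrt k=C_2h^2/\rho$, with $C_2>0$ independent of $\rho$ and $k$.

If $\rho$ is small enough, (7) now shows that some candidate has objective at most $F(0)-h^2$. Theorem 1 then gives (5). ∎

**Proof of Theorem 2.** The basic operation is to average client vectors of norm $O(1)$, to a fixed accuracy. A ball of constant radius has a net of fixed mesh and size $2^{O(d)}$, so this costs $O(d)$ bits. For the vectors used below it costs $O(1)$ queries. By Chebyshev's inequality, $O(1)$ fresh clients also suffice, with any fixed failure probability. We use $O(1)$ such operations.

Gradient descent on $R$ with step $1/L$ contracts by a factor $1-\mu/L$. Starting at the origin and using approximate averages, it reaches any fixed distance from $\theta^*$ in $O(1)$ steps. Assumption B bounds all the gradients involved.

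If $\gamma\nu^2\le\delta$, this approximation to $\theta_0$ is already good enough. Otherwise, the slack in (4) is bounded below by a constant. Steps 2 and 3, run at the approximation with sufficient fixed accuracy, then produce a probe.

For a fixed probe, the candidates are Lipschitz functions of the estimates of $\theta^*$ and $\nu$. The function $F$ is $O(1)$-Lipschitz on bounded sets, and its differences are determined by bounded averages. So we can compute and compare the candidates with total error at most $\delta$. Lemma 7 gives the claim with $C_0=2\rho^2/\gamma$. ∎

## D. Unconditional Lower Bounds

We first analyze one convex building block. We then assemble smooth risks and show that every good solution reveals a hidden index.

### D.1. The Building Block

Fix $\Lambda'>0$, $\sigma\in(0,1]$ and a unit vector $e\in\mathbb R^k$. Take finitely many vectors $u_j$ in the unit ball of $\mathbb R^{d-k}$, including $u_0=0$, and thresholds $\xi_j\ge0$. With $v_j=(\sigma u_j,e)$, define

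$$\ell(z)=2\max\Big\{0,\max_j(\langle v_j,z\rangle-\xi_j)\Big\},\qquad H(y)=\min_z\Big\{\ell(z)+\frac{\Lambda'}2\|y-z\|^2\Big\}.$$

As a Moreau envelope, $H$ is convex and $\Lambda'$-smooth. A point $z$ attains the minimum exactly when $\Lambda'(y-z)\in\partial\ell(z)$, and this vector is then $\nabla H(y)$. In particular,

$$\nabla H(y)=\sum_j\lambda_jv_j,\qquad\lambda_j\ge0,\quad\sum_j\lambda_j\le2.\tag{10}$$

Thus $\|\nabla H\|\le3$. This bound holds for arbitrary real thresholds.

**Lemma 8.** *Let $W(\phi)=\max_j\langle u_j,\phi\rangle\ge0$.*

*(i) We have $H\ge0=H(0)$ and $\|\nabla H(\phi,\omega)\|\le\Lambda'(|\langle e,\omega\rangle|+W(\phi))$.*

*(ii) Suppose that $\|u_j\|=1$, that $\langle u_i,u_j\rangle\xi_j\le\xi_i$ for all $i$, and that*

$$\lambda:=\frac{\Lambda'(\sigma r-\xi_j)}{1+\sigma^2}\in[0,2].$$

*Then at $y=(ru_j,0)$ we have $\nabla H=\lambda v_j$ and $H=\lambda^2(1+\sigma^2)/(2\Lambda')$.*

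*Proof.* (i) The first claim is clear, and implies $\nabla H(0)=0$. Adding (1) in both orders and using (10),

$$\|\nabla H(y)\|^2\le\Lambda'\langle\nabla H(y),y\rangle\le\Lambda'\Big(\sum_j\lambda_j\Big)(|\langle e,\omega\rangle|+W(\phi)).$$

The classifier block of $\nabla H$ is $(\sum_j\lambda_j)e$, so $\sum_j\lambda_j\le\|\nabla H\|$. This proves (i).

(ii) For $z=y-\lambda v_j/\Lambda'$, direct substitution gives

$$\langle v_i,z\rangle-\xi_i=(\langle u_i,u_j\rangle\xi_j-\xi_i)+(\langle u_i,u_j\rangle-1)\lambda/\Lambda'\le0,$$

with equality at $i=j$. So $\ell(z)=0$, and $\partial\ell(z)$ contains both $0$ and $2v_j$. It therefore contains $\lambda v_j$, and $z$ attains the minimum. ∎

For $\mu'>0$, define $t$ and $S'$ by

$$t=\frac{1+\sigma^2}{\Lambda'\sigma},\qquad\frac1{S'}=\mu't^2+\frac{1+\sigma^2}{\Lambda'}.\tag{11}$$

At $(\mu',\Lambda',\sigma)=(\mu,\Lambda,(\mu/L)^{1/4})$, the two summands equal $\sqrt{\mu/L}/S$ and $(1-\sqrt{\mu/L})/S$. Hence $S'=S$ at these values.

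### D.2. Smooth Risks

**Constants.** Fix $\varepsilon\in(0,1/4)$ and $\sigma=(\mu/L)^{1/4}$. Choose $\mu<\mu'<L'<L$ so that $\Lambda'=L'-\mu'$ gives $S'\ge S/(1+\varepsilon)$. Put $\tau=\varepsilon^2/(3\Lambda)$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define

$$\pi(\theta)=\frac\theta{\|\theta\|}\int_0^{\|\theta\|}\chi(r/B)\,dr,\qquad\pi(0)=0 .$$

This map is the identity for $\|\theta\|\le B/2$, and a fixed multiple of $B\theta/\|\theta\|$ for $\|\theta\|\ge B$. Differentiation gives, for an absolute constant $C$,

$$\|\pi(\theta)\|\le\min(\|\theta\|,B),\qquad\|D\pi\|\le1,\qquad\|D^i\pi(\theta)\|\le\frac{CB^{1-i}}{1+\|\theta\|/B}\quad(i=1,2,3).\tag{12}$$

Choose $B\ge2(t+3\tau/\sigma)$ with $3C/B\le\min(\mu'-\mu,L-L')$. Note that $B$ depends only on $\mu,L,\varepsilon$. Finally, set

$$K=\lceil8B^2/\tau^2\rceil,\qquad q=2\max(K,m),\qquad\eta=2/q .$$

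**Directions.** Let $n_0=\lfloor(d-k)/q\rfloor$. By Hoeffding's inequality, a uniform word in $[q]^{n_0}$ agrees with a fixed word in more than $\eta n_0$ positions with probability at most $e^{-2n_0/q^2}$.

Greedy selection therefore gives $N\ge e^{2n_0/q^2}=2^{\Omega(d)}$ words with pairwise agreement at most $\eta n_0$. Their normalized one-hot encodings are unit vectors $u_1,\dots,u_N\in\mathbb R^{d-k}$ with

$$0\le\langle u_i,u_j\rangle\le\eta\qquad(i\ne j).$$

**Risks.** Draw independent thresholds $\xi_0\in[0,\tau]$ and $\xi_j\in[2\tau,3\tau]$, whose densities are translates of a fixed smooth bump. For $A\subseteq[N]$, let $\psi_{e,A}$ be the expectation, over the thresholds, of the block $H$ with indices $A\cup\{0\}$.

A client is a pair $(e_c,A_c)$, where $e_c$ is uniformly distributed over the $2k$ signed basis vectors of $\mathbb R^k$. Its risk is

$$R_c(\theta)=\frac{\mu'}2\|\theta\|^2-\langle e_c,\omega\rangle+\psi_{e_c,A_c}(\pi(\theta)).\tag{13}$$

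For $y=(\phi,\omega)$, define the list $J(y)=\{j:\langle u_j,\phi\rangle>\tau/2\}$.

**Lemma 9 (Locality).** *If $\|y\|\le B$, then $|J(y)|\le K$. Moreover, $\psi_{e,A}=\psi_{e,A\cap J(y)}$ on the ball of radius $\tau/2$ about $y$.*

*Proof.* With $n=|J(y)|$,

$$n\tau/2\le B\Big\|\sum_{j\in J(y)}u_j\Big\|\le B\sqrt{n+n^2\eta}.$$

Thus $2n/K\le1+n/K$, so $n\le K$.

For the second claim, it suffices to show that $H(\phi,\omega)$ is unchanged when we delete indices $i\ge1$ with $\langle u_i,\phi\rangle\le\tau$. Let $\tilde\ell\le\ell$ be the maximum after deletion, and let $z=(\phi',\omega')$ attain its envelope.

By (10), $\phi-\phi'$ is a nonnegative combination of the $u_j$. Their inner products are nonnegative, so $\langle u_i,\phi'\rangle\le\tau$ for each deleted $i$. Hence

$$\langle v_i,z\rangle-\xi_i\le\langle e,\omega'\rangle-\tau\le\langle v_0,z\rangle-\xi_0 .$$

Therefore $\ell(z)=\tilde\ell(z)$, and the two envelopes agree at $(\phi,\omega)$. ∎

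**Lemma 10 (Regularity).** *The risks (13) satisfy all the regularity conditions of Theorem 3. Also, $\theta^*=0$, $R^*=0$ and $V(0)=1$.*

*Proof.* Fix $\|y\|\le B$. By Lemma 9, at most $K+1$ thresholds matter near $y$. Let $f$ be their joint density, and let $T\Delta=(\langle v_j,\Delta\rangle)_j$ over those indices. Since $H(y+\Delta;\xi)=H(y;\xi-T\Delta)$,

$$\nabla\psi_{e,A}(y+\Delta)=\int\nabla H(y;\xi)\,f(\xi+T\Delta)\,d\xi\qquad(\|\Delta\|<\tau/2).$$

Derivatives in $\Delta$ fall on $f$, while $\|\nabla H\|\le3$ and $\|T\|\le\sqrt{2(K+1)}$. So $\psi_{e,A}$ is $C^\infty$ near the ball, with third derivative bounded independently of $d$ and $A$.

By the chain rule and (12), the eigenvalues of $\nabla^2R_c$ lie in

$$[\mu'-3C/B,\;L'+3C/B]\subseteq[\mu,L],$$

and $\|\nabla^3R_c(\theta)\|=O(1/(1+\|\theta\|))$. Since $\|\nabla R_c(\theta)\|=O(1+\|\theta\|)$, both $\nabla^2R_c$ and $\nabla^2R_c\nabla R_c$ have derivatives bounded independently of $d$.

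The gradient heterogeneity is at most $1+3+3=7$. Finally, $\mathbb Ee_c=0$ and $\psi_{e,A}\ge0=\psi_{e,A}(0)$ give the remaining claims. ∎

### D.3. Good Solutions Reveal an Index

**Lemma 11.** *Suppose that $j$ belongs to every $A_c$. For each $s\in[\varepsilon,1]$, there is a point $\theta_s$ at which all clients have the same representation gradient and*

$$\nabla_\omega R_c(\theta_s)=-(1-s)e_c,\qquad R(\theta_s)\le(1+\varepsilon)^3\frac{s^2}{2S}.$$

*Proof.* Let $\bar\xi$ be the mean of $\xi_j$. Take $r=st+\bar\xi/\sigma$ and $\theta_s=(ru_j,0)$. Since $r\le B/2$, we have $\pi(\theta_s)=\theta_s$ and $D\pi(\theta_s)=I$.

The threshold condition in Lemma 8(ii) holds because $\eta\le1/2$. The multiplier is

$$\lambda=s+\frac{\Lambda'(\bar\xi-\xi_j)}{1+\sigma^2}\in[s-\Lambda\tau,s+\Lambda\tau]\subseteq[0,2],$$

and it has mean $s$. This gives the claims about gradients.

Both $r/t$ and $\lambda$ are at most $s+3\Lambda\tau\le(1+\varepsilon)s$. So (11) gives $R(\theta_s)\le(1+\varepsilon)^2s^2/(2S')$, which implies the stated bound. ∎

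In particular, $s=1$ gives an invariant predictor. If $\varepsilon\le x=\gamma S/(1+\gamma S)$, then taking $s=x$ gives

$$F^*\le(1+\varepsilon)^3\frac\gamma{2\alpha_{\rm ERM}}.\tag{14}$$

Say that the population **hides $j$** if $j$ belongs to every $A_c$ and

$$\big(\mathbb E\,W_c(\phi)^2\big)^{1/2}\le\frac{\|\phi\|}{\sqrt k}+\tau\qquad\text{for all }\|\phi\|\le B,\tag{15}$$

where $W_c(\phi)=\max\{\langle u_i,\phi\rangle:i\in(A_c\setminus\{j\})\cup\{0\}\}$.

**Lemma 12.** *Suppose that the population hides $j$ and that $j\notin J(\pi(\theta))$. With $\zeta=\Lambda\sqrt{2/k}$,*

$$\sqrt{V(\theta)}\ge1-\varepsilon-\zeta\min(\|\theta\|,B),\qquad F(\theta)\ge(1-\varepsilon)^2\frac{\gamma\alpha_k}{2\alpha_{\rm ERM}}.$$

*Proof.* Write $\pi(\theta)=(\phi,\omega)$. Including $j$ increases $W_c(\phi)$ by at most $\tau/2$. Also, $\mathbb E\langle e_c,\omega\rangle^2=\|\omega\|^2/k$. Lemma 8(i), (12) and (15) give

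$$\big(\mathbb E\|\nabla(\psi_{e_c,A_c}\circ\pi)(\theta)\|^2\big)^{1/2}\le\Lambda\Big(\frac{\|\omega\|+\|\phi\|}{\sqrt k}+\frac{3\tau}2\Big)\le\zeta\|\pi(\theta)\|+\varepsilon .$$

Centering does not increase a second moment, and $\|e_c\|=1$. The triangle inequality therefore proves the first claim.

Since $R(\theta)\ge\mu\|\theta\|^2/2$, it follows that

$$F(\theta)\ge\min_{r\ge0}\Big\{\frac\mu2r^2+\frac\gamma2(1-\varepsilon-\zeta r)_+^2\Big\}=\frac{(1-\varepsilon)^2\gamma}{2(1+\gamma\zeta^2/\mu)}.$$

This is the second claim. ∎

### D.4. Proof of Theorem 3

Choose $\varepsilon\le x$ so small that $\alpha(1+\varepsilon)^3<\alpha_k(1-\varepsilon)^2$. By (14) and Lemma 12, there is $\delta>0$ for which the following holds:

> If the population hides $j$, then every $(\alpha,\delta)$-solution $\theta$ has $j\in J(\pi(\theta))$.

Thus a successful algorithm produces a list of at most $K$ indices that contains $j$. We bound the cost of producing such a list.

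**(a) Communication.** We use Theorem 1.2 of Gronemeier (2009). Suppose that $m$ players hold subsets of $[N]$, promised either to be pairwise disjoint or to have one common element and be otherwise disjoint. Distinguishing these cases with sufficiently small constant error takes $\Omega(N/m)$ bits, even on a shared blackboard.

Given such sets $A_c$, assign the signed basis vectors evenly to the clients and form the risks (13). These are valid instances in both cases.

Suppose that the sets share $j$. The nonzero maxima $W_c(\phi)$ are attained at distinct vectors $u_i$. Their Gram matrix has norm at most $1+m\eta\le2$. Hence

$$\mathbb EW_c(\phi)^2\le2\|\phi\|^2/m\le\|\phi\|^2/k,$$

and the population hides $j$.

The players run the protocol, with one of them simulating the server. The server announces its list, and each player reports which listed indices it holds. This adds $O(K\log N+mK)$ bits. They accept if some listed index is held by everyone.

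They never accept disjoint sets, and they accept intersecting sets with probability at least $2/3$. A constant number of repetitions makes the error small. The original protocol therefore uses at least $\Omega(N/m)-O(K\log N+mK)=2^{\Omega(d)}$ bits.

**(b) Queries.** Let $j$ be uniform, and put $A_c=\{j\}$ for every client. Then $W_c=0$, so the population hides $j$.

Fix the random bits of an algorithm making at most $n$ queries, and run it on the instance in which all sets are empty. The lists of its queries and its output contain at most $K(n+1)$ indices in total. If $j$ is not among them, Lemma 9 shows that the run on the true instance is identical, and it fails.

The success probability is thus at most $K(n+1)/N$, which forces $n=2^{\Omega(d)}$.

**(c) Participation.** Let $j$ be uniform. Each $A_c$ contains $j$, and contains every other index independently with probability $p=\tau^2/(4KB^2)$. The vector $e_c$ is drawn independently.

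For $\|\phi\|\le B$, we have $W_c(\phi)\le\tau/2$ unless $A_c\setminus\{j\}$ meets $J(\phi,0)$. That event has probability at most $Kp$, and always $W_c(\phi)\le B$. So the left side of (15) is at most $\tau/2+B\sqrt{Kp}=\tau$, and the population hides $j$.

Give the learner the pairs $(e_c,A_c)$ of $n$ sampled clients. The posterior of $j$ is uniform on the intersection $I$ of their sets, and $|I|\sim1+\mathrm{Bin}(N-1,p^n)$. The success probability is at most

$$\mathbb E\frac K{|I|}\le\frac K{Np^n}.$$

Success with probability $2/3$ therefore requires $n\ge\log(2N/3K)/\log(1/p)=\Omega(d)$.

**Matching upper bounds.** Since $F(\theta^*)\le49\gamma/2$, the minimizers of $F$ lie in the ball of radius $1+7\sqrt{\gamma/\mu}$. On this ball $F$ is $O(1)$-Lipschitz, so it suffices to search a net of size $2^{O(d)}$.

Up to an additive constant, $F(\theta)$ is the expectation, over independent clients $c,c'$, of

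$$R_c(\theta)-R_c(0)+\frac\gamma4\|\nabla_\omega R_c(\theta)-\nabla_\omega R_{c'}(\theta)\|^2 .$$

This quantity is $O(1)$ on the ball. Querying, or transmitting rounded values, at every net point costs $2^{O(d)}$. In the participation model, Hoeffding's inequality and a union bound show that $O(d)$ independent pairs suffice. ∎

**Proof of Corollary 4.** Choose $\varepsilon$ with $(1-2\varepsilon)^2>1-\varepsilon_0$ and $(1+\varepsilon)^3\le1+\varepsilon_0$. Since $B$ does not depend on $k$, we can then choose $k$ with $\zeta B\le\varepsilon$.

On a population that hides $j$, Lemma 11 with $s=1$ supplies the promised invariant predictor. By Lemma 12, every point with $V\le1-\varepsilon_0$ has $j$ on its list. Arguments (a)–(c) now apply unchanged. ∎

## E. Computational Hardness

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph whose left vertices have equal degree, with a map $f_{ab}:\Sigma\to\Sigma$ on each edge. A labeling satisfies the edge $(a,b)$ if $f_{ab}$ sends the label of $a$ to the label of $b$. For every $k\ge2$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $1/k$ fraction of the edges.

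**Proof of Theorem 5.** By taking disjoint copies, assume that the number of left vertices is a square $n^2$.

**The polytope.** Let $\mathcal U$ consist of the vectors $y/n$, where $y=(y_a)_a$ is indexed by left vertices and satisfies:

- $y_a\in\mathbb R_+^\Sigma$ and $\sum_iy_a(i)\le1$ for each $a$;
- for each right vertex $b$, the push-forward of $y_a$ under $f_{ab}$ is the same for every neighbor $a$.

This polytope has a rational description of polynomial size. It contains $0$ and lies in the unit ball. A satisfying labeling gives a unit vector in $\mathcal U$, which is necessarily a vertex.

Conversely, take $y/n\in\mathcal U$. Label each left vertex according to $y_a$ and each right vertex according to its common push-forward, independently. Assign any missing probability arbitrarily. The edge $(a,b)$ is satisfied with probability at least $\sum_iy_a(i)^2$. So some labeling satisfies at least a fraction $\|y/n\|^2$ of the edges. In the negative case, $\mathcal U$ therefore lies in the ball of radius $1/\sqrt k$.

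**The risks.** Let $e_c$ range over the $2k$ signed basis vectors. Let $H_c$ be the block of Section D.1 with $e=e_c$, the vertices of $\mathcal U$, zero thresholds, $\Lambda'=\Lambda$, and a rational $\sigma$ close to $(\mu/L)^{1/4}$. Set

$$R_c(\theta)=\tfrac\mu2\|\theta\|^2-\langle e_c,\omega\rangle+H_c(\theta).$$

Assumptions A and B hold, with $\theta^*=0$ and $R^*=0$. By conjugate duality,

$$H_c(\theta)=\max\Big\{\langle v,\theta\rangle-\frac{\|v\|^2}{2\Lambda}:\ v=\lambda(\sigma u,e_c),\ 0\le\lambda\le2,\ u\in\mathcal U\Big\}.$$

In the variables $(\lambda u,\lambda)$, this is a convex quadratic program of polynomial size, and its optimal $v$ is $\nabla H_c(\theta)$. Such programs can be solved exactly in polynomial time (Kozlov et al., 1980). Hence $F$ can be evaluated exactly at rational points.

**The gap.** In the positive case, let $u\in\mathcal U$ be a unit vector, and use (11) with $\mu'=\mu$. Lemma 8(ii) at $(xtu,0)$ gives

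$$F^*\le\frac{x^2}{2S'}+\frac\gamma2(1-x)^2 .$$

The right side tends to $\gamma/(2\alpha_{\rm ERM})$ as $\sigma\to(\mu/L)^{1/4}$.

In the negative case, $W(\phi)\le\|\phi\|/\sqrt k$. The calculation of Lemma 12, with $\pi$ the identity and $\varepsilon=\tau=0$, gives

$$F(\theta)\ge\frac{\gamma\alpha_k}{2\alpha_{\rm ERM}}\qquad\text{for every }\theta .$$

Since $\alpha<\alpha_k$, we can fix $\sigma$ and $\delta>0$ so that the value of any $(\alpha,\delta)$-solution distinguishes the two cases. ∎
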